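# Linear Sketches Do Not Fit All Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches are the standard way to estimate the distance between two vectors held by different parties. Andoni, Krauthgamer and Razenshteyn showed that in every normed space an $s$-bit sketch can be made linear, if its approximation is multiplied by $O(s)$. Can we instead keep the approximation and pay polynomially in size, whatever protocol we start from?

We show that we cannot, and we determine the price. (1) Every $s$-bit protocol yields a linear sketch of size $2^{O(1+s/\lambda)}$ whose approximation is $O(\lambda)$ times worse. (2) The exponent is optimal for all $\lambda$ up to order $s/\log s$, already for two-message protocols. (3) For every constant $\lambda$, some norm on $\mathbb R^d$ is 2-approximated with one message of $O(\log^2 d)$ qubits, while every classical protocol that $\lambda$-approximates it needs $\Omega(\sqrt d)$ bits. Both lower bounds treat a transcript as a smoothed classifier and extend the *differential method* of randomized smoothing.

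## 1 Introduction

Alice holds $x\in\mathbb R^d$, Bob holds $y\in\mathbb R^d$, and they must tell $\|x-y\|\le1$ from $\|x-y\|\ge D$. Most known solutions apply a shared random matrix $A$ and decide from $Ax-Ay$. Andoni et al. (2018) gave a reason for this. An $s$-bit sketch forces a linear embedding into $\ell_{0.99}$ with distortion $O(sD)$, and hence a linear sketch of constant size with approximation $O(sD)$.

This settles the matter for constant $s$. Efficient protocols, however, usually have $s=\operatorname{polylog}d$, and then a constant approximation is lost. We recall the question of whether the approximation can be made independent of $s$ from talks on that work. Its quantitative form is:

> *Can every $s$-bit protocol for a norm be replaced by a linear sketch of size $\operatorname{poly}(s)$ whose approximation depends only on $D$? Can every $s$-qubit protocol?*

We answer both questions in the negative.

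1. We extend the differential method of Yang et al. (2020) from smoothed classifiers to interactive protocols (Theorem 4.1).
2. We linearize every classical or quantum protocol, with a tradeoff between size and approximation (Theorem 5.1).
3. We give a norm for which one quantum message is exponentially better than any amount of classical interaction (Theorem 6.1).
4. We give a norm for which two classical messages are exponentially better than one, which shows that the classical tradeoff is tight (Theorem 6.2).

| | Best previous result we know | Ours |
|---|---|---|
| Linear sketch size at approximation $O(\lambda D)$ | $O(1)$ for $\lambda=s$ | $2^{O(1+s/\lambda)}$, tight |
| Interaction vs. one message | polynomial gap | $O(\log d)$ vs. $\Omega(d^{1/6})$ |
| Quantum vs. classical | quadratic gap | $O(\log^2d)$ vs. $\Omega(\sqrt d)$ |

*Table 1. Distance estimation in normed spaces. The last two rows hold for any fixed approximation.*

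## 2 Related Works

**Sketching norms.** Indyk (2006) sketched $\ell_p$ using stable distributions, and Andoni et al. (2018) proved the converse described above. That converse fails for general metrics (Khot & Naor, 2019). Nearly tight bounds are known for symmetric norms (Błasiok et al., 2017) and for linear sketches of Schatten norms (Yang, 2026). For Schatten norms, extra passes give polynomial savings (Braverman et al., 2018).

**Linearization.** Turnstile algorithms and protocols with many players can be made linear (Li et al., 2014; Hosseini et al., 2019). For one-way protocols between two players over $\mathbb F_2$, this was conjectured by Kannan et al. (2018). Over finite groups, Fourier sampling linearizes at exponential cost (cf. Grolmusz, 1997), and the case $\lambda=1$ of Theorem 5.1 is its analogue in $\mathbb R^d$. For larger $\lambda$ we borrow direct sums of information (Bar-Yossef et al., 2004; Andoni et al., 2010), the comparison of information with discrepancy (Braverman & Weinstein, 2012), and the polynomial method (Razborov, 2003).

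**Quantum communication.** Exponential separations are known for promise problems (Klartag & Regev, 2011; Gavinsky, 2016; Girish et al., 2021). The last of these is closest to ours: it also encodes inputs as phases and analyzes a Gaussian walk in small steps. A norm leaves much less freedom, because the near set must be convex and everything outside one dilate of it is far. For norms we know only the quadratic gap that distributed Grover search gives for $\ell_\infty$ (Buhrman et al., 1998; Bar-Yossef et al., 2004).

**Randomized smoothing.** Yang et al. (2020) bound the derivative of a smoothed classifier by a function of its value, and then integrate along the perturbation. They also use the machinery of Andoni et al. to prove limits on smoothing. We use their method to prove limits on sketching.

## 3 Distance Estimation

We write $|\cdot|$ for the Euclidean norm, $\gamma_\Sigma$ for $N(0,\Sigma)$, and $C,c$ for positive absolute constants.

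A protocol has *approximation* $D>1$ if it answers "near" when $\|x-y\|\le1$ and "far" when $\|x-y\|\ge D$, each with probability at least $2/3$. By scaling, any other threshold can replace 1. Protocols are measurable and use public coins, and quantum protocols may share entanglement. A *linear sketch with $k$ rows* draws a random $k\times d$ matrix $A$ and decides from its coins and $A(x-y)$.

Fix the coins of a classical protocol and append the answer to its transcript, ignoring the extra bit. Each of the at most $2^s$ transcripts $\tau$ occurs on a rectangle with indicator $a_\tau(x)b_\tau(y)$, and

$$\sum_\tau a_\tau(x)b_\tau(y)=1.\tag{1}$$

**Masked inputs.** Given a law for $v$, let $x$ be uniform on the torus $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^d$, let $y=x+v$, and run the protocol on representatives in $[0,\Lambda)^d$. These differ by exactly $v$ with probability $1-o(1)$ as $\Lambda\to\infty$. None of our bounds depends on $\Lambda$. Integrals over $\mathbb T$ use the uniform probability measure.

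## 4 The Differential Method for Protocols

Think of $a_\tau$ and $b_\tau$ as base classifiers. If $v$ is Gaussian, the probability of $\tau$ is the inner product of their smoothed versions. Our adversary perturbs the *covariance* of the noise, in one of many possible directions. We certify that a short protocol is insensitive to most of them.

For symmetric matrices $R_1,\dots,R_M$, define

$$\kappa=\max_{|\theta|=1}\Big\|\sum_i\theta_iR_i\Big\|_{\rm op},\qquad\text{so that}\qquad\sum_i(u^\top R_iw)^2\le\kappa^2|u|^2|w|^2.\tag{2}$$

**Theorem 4.1.** *Suppose $R_i\succeq-I$ for all $i$. Let $\pi_\Sigma$ be the law of the transcript of a deterministic $s$-bit protocol on masked inputs with $v\sim\gamma_\Sigma$. Then*

$$\sum_{i=1}^Md_{\rm TV}(\pi_{3I},\pi_{3I+R_i})^2\le C\kappa^2s^2.$$

*Proof sketch (full proof in Appendix A).* The gradient and Hessian of a smoothed classifier are controlled by its value. Parseval's identity turns this into a bound on the derivatives in all directions $R_i$ together.

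Integrating directly fails, because the $M$ paths leave their common starting point and a protocol may adapt to the path it is on. We therefore truncate Bob's smoothed classifier at its unperturbed value after every step. This can only lower the probability of $\tau$, and it expresses every error through the unperturbed classifiers. A lower bound for each transcript is enough to bound total variation.

## 5 Making Protocols Linear

**Theorem 5.1.** *Let $\lambda\ge1$ be an integer, and suppose a norm has a protocol with approximation $D$. Then it has a linear sketch with approximation $\lambda D+\lambda-1$ and $k$ rows, where*

- *$k=2^{O(1+s/\lambda)}$ if the protocol uses $s$ bits;*
- *$k=\lambda\,2^{O(1+s/\sqrt\lambda)}$ if it uses $s$ qubits.*

*Each measurement needs to be sent with only $O(\log k)$ bits.*

The proof, in Appendix B, smooths the protocol with a sum of $\lambda$ near vectors. A typical summand then receives a $1/\lambda$ share of the information.

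**Example 5.2.** Taking $\lambda=s$ recovers the linear sketch of Andoni et al. Taking $\lambda=s^2$ turns any $s$-qubit protocol into a classical linear sketch with $O(s^2)$ rows and approximation $O(s^2D)$.

## 6 No-Go Results for Linear Sketches

Both constructions use orthogonal projections $P_1,\dots,P_n$ of rank $n/m^2$ on $\mathbb R^n$, chosen at random (Lemma C.1).

### 6.1 One Quantum Message

Consider the norm

$$\|v\|=\max\Big(|v|,\ m\max_i|P_iv|\Big).\tag{3}$$

A short quantum message gives Bob copies of a state that encodes $x-y$, and he can test all the projections on the same copies. Theorem 4.1 says that no short classical conversation can imitate this.

**Theorem 6.1.** *Let $\lambda\ge2$ be an integer, and let $d\ge C\lambda^4$ be divisible by $16\lambda^2$. Some norm on $\mathbb R^d$ has a one-way protocol with approximation 2 and $O(\lambda^4\log^2d)$ qubits, while every classical protocol with approximation $\lambda$ needs $c\sqrt d/\lambda^2$ bits.*

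The quantum protocol uses no entanglement, and the lower bound allows any number of rounds. The proof is in Appendix C.

### 6.2 Two Classical Messages

For interaction to help, the input should reveal which projection to test. Simply appending the index $i$ does not work, since convexity makes the norm large even when this hint is deleted. Placing the vector at a location named $i$ does not work either, since a linear sketch can apply $P_i$ at that location.

We instead share $i$ among several locations, in the spirit of Shamir (1979). One location is consistent with many indices, while eight locations leave only a short list.

Let $\Omega=[m]\times[q]$, with columns $\Omega_j=\{j\}\times[q]$, and let $n=q^2$. Let $W_1,\dots,W_n\subset\Omega$ each contain one point of every column. For $v=(v_p)_{p\in\Omega}$ with $v_p\in\mathbb R^n$, put

$$\|v\|=\max\Big(\max_j\sum_{p\in\Omega_j}|v_p|,\ \ \max_i\frac1{200}\sum_{p\in W_i}|P_iv_p|\Big).\tag{4}$$

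The second term can dominate only when many points of one $W_i$ are in use.

**Theorem 6.2.** *Let $\lambda\ge2$ be an integer and let $s\ge C\lambda\log\lambda$. Some norm has a two-message protocol with approximation 2 and at most $s$ bits, while every classical one-way protocol with approximation $\lambda$ needs $2^{cs/\lambda}$ bits. Every linear sketch with approximation $\lambda$ needs $2^{cs/\lambda}$ rows, even with exact real measurements.*

The proof is in Appendix D.

**Discussion.** Together, Theorems 5.1 and 6.2 say the following.

> *For $2\le\lambda\le cs/\log s$, turning an $s$-bit 2-approximation into a linear $\lambda$-approximation requires size $2^{\Theta(s/\lambda)}$ in the worst case.*

Some dependence on $\lambda$ in Theorem 6.1 is also necessary. By Example 5.2, an exponential quantum advantage disappears once the classical players may lose a suitable polylogarithmic factor in approximation.

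We leave two questions unresolved. Our counterexamples use a second message or a quantum one, so we do not decide whether *classical one-way* protocols can be linearized at polynomial cost. Our quantum upper and lower bounds also differ in their powers of $\lambda$.

## 7 Conclusion

At constant size and constant approximation, linear sketches do everything that interaction or qubits can do for a norm. At polylogarithmic size, each of these resources can be exponentially stronger. Our lower bounds rest on a robustness certificate for transcripts, which may also be useful for other communication problems that depend only on $x-y$.

## A Proof of Theorem 4.1

Write $\mathcal L_iF=\operatorname{tr}(R_i\nabla^2F)$. We start with the Gaussian level-one and level-two inequalities. They play the role of the function $\Phi$ of Yang et al. (2020).

**Lemma A.1.** *Let $a:\mathbb T\to[0,1]$ not vanish almost everywhere, and let $F=a*\gamma_{\sigma^2I}$ with $\sigma\ge1$. Then*

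$$|\nabla\log F|^2\le2\log\tfrac1F,\qquad\|\nabla^2\log F\|_{\rm HS}\le6\log\tfrac1F+\tfrac12.$$

*Proof.* Fix $z$, let $g\sim\gamma_I$, and let $\tilde{\mathbb E}$ be expectation reweighted by $a(z+\sigma g)/F(z)$. Then

$$\nabla F/F=\sigma^{-1}\tilde{\mathbb E}g,\qquad\nabla^2F/F=\sigma^{-2}\tilde{\mathbb E}(gg^\top-I).$$

By Jensen's inequality, $\tilde{\mathbb E}W\le\log(1/F)+\log\mathbb Ee^W$. The choice $W=\langle\tilde{\mathbb E}g,g\rangle$ gives the first claim.

For symmetric $B$ with $\|B\|_{\rm HS}=1$, the choice $W=(g^\top Bg-\operatorname{tr}B)/4$ has $\log\mathbb Ee^W\le1/8$. Hence $\|\nabla^2F/F\|_{\rm HS}\le4\log(1/F)+1/2$. Subtracting $\nabla\log F\,(\nabla\log F)^\top$ gives the second claim. ∎

**Lemma A.2.** *Suppose at most $2^s$ pairs $a_\tau,b_\tau:\mathbb T\to[0,1]$ satisfy (1), where $s\ge1$. Let $F_\tau=a_\tau*\gamma_{\sigma^2I}$ and $G_\tau=b_\tau*\gamma_{\sigma'^2I}$ with $\sigma,\sigma'\ge1$. Then*

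$$\sum_i\Big(\sum_\tau\int G_\tau|\mathcal L_iF_\tau|\Big)^2\le C\kappa^2s^2.$$

*Proof.* Discard the pairs with $F_\tau G_\tau\equiv0$. The remaining functions are smooth and positive. Fix $\tau$, drop it from the notation, and put

$$\ell=1+\log\frac1{FG},\qquad\Psi=\sqrt{FG}\,e^{\mathrm i\log F}.$$

This is a Madelung-type substitution: the modulus carries the weight and the phase carries $F$. Lemma A.1 gives $\|\nabla^2\Psi\|_{\rm HS}\le C\ell|\Psi|$. By Parseval's identity and (2),

$$\sum_i\int|\mathcal L_i\Psi|^2=\sum_\xi\sum_i(\xi^\top R_i\xi)^2|\hat\Psi(\xi)|^2\le\kappa^2\int\|\nabla^2\Psi\|_{\rm HS}^2\le C\kappa^2\int FG\,\ell^2.$$

The identity $e^{-\Theta}\mathcal L_ie^\Theta=\mathcal L_i\Theta+\nabla\Theta^\top R_i\nabla\Theta$, applied to $\Psi$ and to $F$, gives

$$\frac{\mathcal L_iF}F=\operatorname{Im}\frac{\mathcal L_i\Psi}\Psi-(\nabla\log G)^\top R_i\nabla\log F.$$

By (2) and Lemma A.1, the squares of the last term sum over $i$ to at most $4\kappa^2\ell^2$. Therefore

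$$\sum_i\int FG\Big(\frac{\mathcal L_iF}F\Big)^2\le C\kappa^2\int FG\,\ell^2.\tag{5}$$

By (1), at every point $(F_\tau G_\tau)_\tau$ is a probability vector with at most $2^s$ entries. It gives mass at most $e^{-t}$ to $\{\tau:\ell_\tau>1+s+t\}$, so $\sum_\tau F_\tau G_\tau\ell_\tau^2\le Cs^2$. Sum (5) over $\tau$ and apply Cauchy–Schwarz under the probability measure $F_\tau G_\tau\,dz$. ∎

*Proof of Theorem 4.1.* Fix $\tau$ and $i$. For $t\in[0,1]$ let

$$F_t=a_\tau*\gamma_{(1+t)I},\qquad G_t=b_\tau*\gamma_{(2-t)I}.$$

These functions do not depend on $i$. Let $h=1/N$, and let $Q$ be convolution with $\gamma_{h(I+R_i)}$, which is self-adjoint and preserves order. Then

$$\pi_{3I}(\tau)=\langle F_1,G_1\rangle,\qquad\pi_{3I+R_i}(\tau)=\langle F_0,Q^NG_1\rangle.$$

On multiples of $h$, define $H_1=G_1$ and $H_t=\min(G_t,QH_{t+h})$. Then $0\le H_t\le G_t$ and $H_0\le Q^NG_1$. Since $QH_{t+h}\le QG_{t+h}$, we also have

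$$H_t\ge QH_{t+h}-|QG_{t+h}-G_t|.$$

Pair this with $F_t$, move $Q$ across, and use $0\le H_{t+h}\le G_{t+h}$:

$$\langle F_t,H_t\rangle\ge\langle F_{t+h},H_{t+h}\rangle-\langle|QF_t-F_{t+h}|,G_{t+h}\rangle-\langle F_t,|QG_{t+h}-G_t|\rangle.$$

The derivatives of $F_t$ and $G_t$ of each order are bounded uniformly in $t$. Taylor expansion thus gives, uniformly,

$$QF_t-F_{t+h}=\tfrac h2\mathcal L_iF_t+O(h^2),\qquad QG_{t+h}-G_t=\tfrac h2\mathcal L_iG_t+O(h^2).$$

Summing over the steps and letting $N\to\infty$,

$$\pi_{3I}(\tau)-\pi_{3I+R_i}(\tau)\le\frac12\int_0^1\Big(\langle|\mathcal L_iF_t|,G_t\rangle+\langle F_t,|\mathcal L_iG_t|\rangle\Big)dt.$$

The right side is nonnegative, so its sum over $\tau$ bounds the total variation distance. Take the $\ell_2$ norm over $i$. Then apply Minkowski's inequality, and Lemma A.2 once for each player. ∎

## B Proof of Theorem 5.1

After rescaling, the sketch must separate

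$$S_0=\{\|v\|\le1/\lambda\}\qquad\text{from}\qquad S_1=\{\|v\|\ge D+1-1/\lambda\}.$$

**Lemma B.1.** *Suppose $\|\hat\mu_0-\hat\mu_1\|_\infty\ge\eta_0$ for all symmetric probability measures $\mu_0$ on $S_0$ and $\mu_1$ on $S_1$. Then a linear sketch with $O(\eta_0^{-2})$ rows separates $S_0$ from $S_1$.*

*Proof.* Consider the convex set of functions $f(v)=\int\cos\langle\xi,v\rangle\,\phi(\xi)\,d\xi$ with $\|\phi\|_1\le1$. They are continuous and vanish at infinity.

For probability measures $\mu_0$ on $S_0$ and $\mu_1$ on the compact set $S_1\cup\{\infty\}$, we claim that $\sup_f\int f\,d(\mu_0-\mu_1)\ge\eta_0/2$. Otherwise the cosine transforms of their finite parts are uniformly closer than $\eta_0/2$. Evaluating at $\xi=0$ shows that $\mu_1(\{\infty\})<\eta_0/2$. Moving this mass into $S_1$ and symmetrizing then contradicts the hypothesis.

By the minimax theorem, a single $f$ has $\min_{S_0}f-\sup_{S_1}f\ge\eta_0/3$, and we may take $\|\phi\|_1=1$. Draw $O(\eta_0^{-2})$ rows $\xi$ with density $|\phi|$, and average $\operatorname{sgn}\phi(\xi)\cos\langle\xi,v\rangle$. By Chebyshev's inequality this estimates $f(v)$ within $\eta_0/12$ with probability $2/3$. It suffices to send each measurement modulo $2\pi$ with precision $\eta_0/100$. ∎

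Fix such symmetric $\mu_0,\mu_1$ and let $\eta=\|\hat\mu_0-\hat\mu_1\|_\infty$. It remains to bound $\eta$ from below.

Take a walk $Z_0,\dots,Z_\lambda$ on $\mathbb T$, with $Z_0$ uniform and independent steps from $\mu_0$. Run the protocol on $(Z_0,Z_\lambda)$. The sum of the steps is near, and it becomes far if exactly one step is drawn from $\mu_1$ instead.

### B.1 Classical Protocols

Fix the coins. Suppressing $\tau$, put

$$F_j=a_\tau*\mu_0^{*j},\qquad G_j=b_\tau*\mu_0^{*(\lambda-j)},\qquad u_j=\sqrt{F_jG_j},\qquad\varphi_j=\log(F_j/G_j).$$

Given $Z_j=z$, the transcript has law $u_j(z)^2$. Given also $Z_{j+1}=z'$, it has law $F_j(z)G_{j+1}(z')$.

Evaluate everything at the realized transcript. Its conditional entropy is at most $s$, so $\mathbb E|\varphi_j(Z_j)|\le\mathbb E\log u_j(Z_j)^{-2}\le s$. Define

$$\iota_j=\varphi_j(Z_j)-\varphi_{j+1}(Z_{j+1})=\log\frac{F_j(Z_j)}{F_{j+1}(Z_{j+1})}+\log\frac{G_{j+1}(Z_{j+1})}{G_j(Z_j)}.$$

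These telescope, so $\mathbb E\iota_j\le2s/\lambda$ for uniformly random $j\in\{0,\dots,\lambda-1\}$. Each logarithm $Y$ on the right has $\mathbb Ee^{-Y}\le1$, so its negative part has mean at most 1. With $B=12(1+s/\lambda)$, Markov's inequality gives $\mathbb P(\iota_j>B)\le1/6$.

Define the kernel

$$K_j(z,z')=e^{B/2}\sum_{\tau\text{ near}}u_j(z)u_{j+1}(z')\,e^{-|\varphi_j(z)-\varphi_{j+1}(z')-B|/2},$$

where terms with a vanishing $u$ are zero. Including the factor $e^{B/2}$, each other term equals

$$F_j(z)G_{j+1}(z')\min\big(1,e^{B-\varphi_j(z)+\varphi_{j+1}(z')}\big).$$

Average $K_j(z,z+v)$ over the coins, $j$ and uniform $z$. The result is at least $2/3-1/6-o(1)$ for $v\sim\mu_0$, and at most $1/3+o(1)$ for $v\sim\mu_1$.

On the other hand, $e^{-|t|/2}=\mathbb Ee^{\mathrm i\omega t}$ for a Cauchy variable $\omega$. So $e^{-B/2}K_j$ is an average of kernels $\sum_\tau f_\tau(z)g_\tau(z')$ with $\sum_\tau\|f_\tau\|_2^2\le1$ and $\sum_\tau\|g_\tau\|_2^2\le1$. Convolution with $\mu_0-\mu_1$ has norm at most $\eta$ on $L^2(\mathbb T)$, so the two averages differ by at most $e^{B/2}\eta$. Thus

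$$\eta\ge\tfrac16e^{-6(1+s/\lambda)}.\qquad∎$$

### B.2 Quantum Protocols

We use the Yao–Kremer decomposition, which remains valid with entanglement (Razborov, 2003; Linial & Shraibman, 2009). It writes the acceptance probability of an $s$-qubit protocol as a sum of at most $4^s$ terms $\langle f(x),g(y)\rangle$, where $f$ and $g$ take values in the unit ball of a Hilbert space.

Let $p(t)$ be the probability of "near" when every step has law $\mu_0+t(\mu_1-\mu_0)$. Expanding the convolution and using Parseval's identity,

$$p(t)=\sum_j\binom\lambda jc_jt^j,\qquad|c_j|\le4^s\eta^j.$$

At $t_0=1/(2\lambda)$, exactly one step comes from $\mu_1$ with probability at least $1/4$, and two or more do with probability at most $1/8$. Hence

$$p(0)-p(t_0)\ge\tfrac14\cdot\tfrac13-\tfrac18\cdot\tfrac13-o(1)=\tfrac1{24}-o(1).$$

Let $r=\lceil\sqrt\lambda/7\rceil$, and suppose $e\lambda\eta/r\le4^{-s/r}/400$. The terms with $j\ge r$ then contribute at most $1/200$ on $[0,1]$. The remaining polynomial has degree below $\sqrt\lambda/7$, is bounded by $1.01$, and has slope at least $\lambda/20$ in absolute value somewhere. The Markov brothers' inequality bounds its slope by $2.02\lambda/49$, a contradiction. So

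$$\eta\ge c\lambda^{-1/2}4^{-7s/\sqrt\lambda}.\qquad∎$$

## C Proof of Theorem 6.1

**Lemma C.1.** *Let $n=m^2r$. There are orthogonal projections $P_1,\dots,P_n$ of rank $r$ on $\mathbb R^n$ such that the matrices $R_i=m^2P_i-I$ have $\kappa\le Cm^2$.*

*Proof.* Choose the ranges independently and uniformly. For a fixed unit vector $\xi$, the variables $Y_i=|P_i\xi|^2-m^{-2}$ are independent and centered. Concentration on the sphere gives $\mathbb Ee^{cnY_i^2}\le2$, so

$$\mathbb P\Big(\sum_iY_i^2>t\Big)\le2^ne^{-cnt}.$$

For a large constant $t$, a union bound gives $\sum_iY_i^2\le t$ on a $1/4$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Hence $\kappa\le2m^2\sqrt t$. ∎

Standard chi-square bounds show that each of the following fails with probability at most $(n+1)e^{-cr}$:

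$$\begin{aligned}v\sim\gamma_{3I}:&\quad|v|\le2\sqrt n\ \text{ and }\ \max_j|P_jv|\le2\sqrt n/m,\\ v\sim\gamma_{3I+R_i}:&\quad|P_iv|\ge\sqrt n/2.\end{aligned}\tag{6}$$

**Lemma C.2** (cf. Indyk, 2006). *Let $N(v)=\sum_j|A_jv|$ for linear maps $A_j$. One message of $O(\log(1/\beta))$ bits tells $N(x-y)\le1$ from $N(x-y)\ge2$ with error $\beta$.*

*Proof.* Let $\xi=\sum_jA_j^\top\zeta_j$, with independent rotation-invariant Cauchy vectors $\zeta_j$. Then $\mathbb E\cos\langle\xi,v\rangle=e^{-N(v)}$. Send $O(\log(1/\beta))$ independent values $\langle\xi,x\rangle$ modulo $2\pi$ with precision $1/100$, and apply Hoeffding's inequality. ∎

Take the norm (3) with $n=d$ and $m=4\lambda$.

**Classical lower bound.** Since $d\ge C\lambda^4$, the failure probabilities in (6) are below $1/100$. Outside these events, $\|v\|\le2\sqrt n$ under $\gamma_{3I}$, and $\|v\|\ge2\lambda\sqrt n$ under every $\gamma_{3I+R_i}$.

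So a protocol with approximation $\lambda$ has $d_{\rm TV}(\pi_{3I},\pi_{3I+R_i})\ge0.3$ for every $i$, on average over its coins. Theorem 4.1 and Jensen's inequality give $0.09n\le Cm^4s^2$, as required.

**Quantum protocol.** First test $|x-y|$ by Lemma C.2 with error $1/20$. Writing $v=x-y$, we may now assume $|v|<2$. It remains to tell $\max_i|P_iv|\le1/m$ from $\max_i|P_iv|\ge2/m$.

Let $\xi_1,\dots,\xi_T\in\{\pm1\}^n$ be a 4-wise independent sample space with $T=n^{O(1)}$. The map $Uv=T^{-1/2}(\langle\xi_t,v\rangle)_t$ is an isometry whose range is orthogonal to the constants. Put $\varepsilon=1/(16m)$ and

$$\phi_x=T^{-1/2}\big(e^{\mathrm i\varepsilon\langle\xi_t,x\rangle}\big)_{t\le T}.$$

Alice sends $N$ copies of $\phi_x$. Bob applies the phases of $-y$ to each, obtaining $\psi=\phi_v^{\otimes N}$.

The mean of $\langle\xi_t,v\rangle^4$ is at most $3|v|^4$, so

$$|\phi_v-\phi_0-\mathrm i\varepsilon Uv|\le\varepsilon^2|v|^2\le\varepsilon/(4m).$$

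The projections $\Pi_i=UP_iU^*$ therefore satisfy $\big||\Pi_i\phi_v|-\varepsilon|P_iv|\big|\le\varepsilon/(4m)$. With $p=(\varepsilon/m)^2$, every $\Pi_i$ accepts with probability below $1.6p$ in the near case. In the far case some $\Pi_i$ accepts with probability above $3p$.

Take $N=\lceil Cp^{-1}\log n\rceil$, and let $E_i$ project onto the event that at least $2pN$ copies pass $\Pi_i$. By Chernoff's bound, $|E_i\psi|^2\le10^{-4}/n$ for all $i$ in the near case, and $|E_i\psi|\ge0.99$ for some $i$ in the far case.

We finish with the quantum OR argument (Harrow et al., 2017; Bădescu & O'Donnell, 2021). Let $E=\sum_iE_i$, and let $\Pi$ be its spectral projection onto $[1/400,\infty)$. Bob measures $\Pi$ and answers "far" if it accepts.

- In the near case, $|\Pi\psi|^2\le400\langle\psi,E\psi\rangle\le0.04$.
- In the far case, $E_i\preceq E$ gives $|E_i(I-\Pi)\psi|\le1/20$, so $|\Pi\psi|\ge0.94$.

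The total error is below $1/3$, and the message has $O(N\log T)=O(\lambda^4\log^2d)$ qubits. ∎

## D Proof of Theorem 6.2

Let $m=800\lambda$, let $q\ge m^{12}$ be a multiple of $m$, and put $n=q^2$ and $K=40m$. Take the projections of Lemma C.1, of rank $r=(q/m)^2$.

**Lemma D.1.** *The sets $W_i$ can be chosen so that every $S\subset\Omega$ with $|S|\le K$ has $|W_i\cap S|\ge8$ for fewer than $K$ indices $i$.*

*Proof.* Choose the point of each $W_i$ in each column independently and uniformly. It suffices to treat $|S|=K$. A given $W_i$ meets $S$ in at least eight points with probability at most $(K/q)^8$. The failure probability is thus at most

$$(mq)^Kn^K(K/q)^{8K}=(mK^8/q^5)^K<1.\qquad∎$$

Use these sets in the norm (4). We call its two kinds of seminorms *column terms* and *projection terms*. Lemma C.2 applies to each of them.

### D.1 The Protocol

For each $p\in\Omega$, let $h_p(z)=\operatorname{sgn}\cos(\langle g_p,z\rangle+\theta_p)$, with independent public $g_p\sim\gamma_I$ and $\theta_p$ uniform on $[0,2\pi)$. With $v=x-y$, the bits $h_p(x_p)$ and $h_p(y_p)$ differ with probability

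$$\pi^{-1}\,\mathbb E\operatorname{dist}\big(\langle g_p,v_p\rangle,2\pi\mathbb Z\big).$$

This is at most $|v_p|$. If $|v_p|\le2$ it is at least $|v_p|/11$, as one sees by restricting to $|\langle g_p,v_p\rangle|\le|v_p|$. Let $S$ be the set of points where the bits differ.

1. Alice sends a test for each column term, with error $1/(20m)$. She also sends a random $\mathbb F_2$-linear hash of $(h_p(x_p))_p$ with $\lceil K\log_2(mq+1)\rceil+5$ bits.
2. Bob answers "far" if a column test says so. Otherwise he looks for a string with Alice's hash within Hamming distance $K$ of his own. Let $S'$ be the set where it differs from his, or $\emptyset$ if there is no such string. He sends the list $J=\{i:|W_i\cap S'|\ge8\}$, and a test with fresh coins and error $1/(20K)$ for each projection term in $J$.
3. Alice answers "far" exactly when one of these tests says so.

By Lemma D.1 we have $|J|<K$, so the cost is $O(m\log q)$ bits.

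If $\|v\|\le1$, all tests say "near" with probability at least $0.9$. If some column term is at least 2, it is detected with probability at least $0.95$.

In the remaining far case, all column terms are below 2 and some projection term $i$ is at least 2. Then $\mathbb E|S|\le2m$. Also, $|W_i\cap S|$ is a sum of independent indicators with mean at least $400/11>36$. Each of the following events has probability at most $1/20$:

- $|S|>K$, by Markov's inequality;
- a wrong string within distance $K$ matches the hash, by a union bound;
- $|W_i\cap S|<8$, by Chebyshev's inequality;
- the test for $i$ errs.

Outside these events the answer is "far".

### D.2 The Lower Bound

Choose $i\in[n]$ uniformly and set $v_p=0$ for $p\notin W_i$. On $W_i$, draw the blocks independently from $\gamma_{3I}$ in the near case and from $\gamma_{3I+R_i}$ in the far case.

For large $q$, (6) shows that with probability $0.99$ we have $\|v\|\le2\sqrt n$ in the first case, and $\|v\|\ge m\sqrt n/400=2\lambda\sqrt n$ in the second. Given a protocol or sketch with approximation $\lambda$, fix its coins so that it distinguishes the two cases with advantage at least $0.3$.

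We claim that if it has size $k$, then its advantage given $i$ is at most $\sum_{p\in W_i}\Delta_{p,i}$, for numbers that satisfy

$$\sum_{i=1}^n\Delta_{p,i}^2\le C\kappa^2k^2\qquad\text{for every }p.\tag{7}$$

**One-way protocols.** Use masked inputs, and let $a_\tau$ be the indicator of Alice's message $\tau$. Bob's view $(y,\tau)$ has density $(a_\tau*\operatorname{law}(v))(y)$. A superscript $p$ will mean that an operator acts on block $p$. We have

$$\frac d{dt}\,a_\tau*\gamma^p_{3I+tR_i}=\tfrac12\,\mathcal L_i^p(a_\tau*\gamma_I^p)*\gamma^p_{2I+tR_i}.$$

Change the blocks of $W_i$ one at a time. Convolution with a probability measure contracts $L^1$, so we may take

$$\Delta_{p,i}=\sum_\tau\big\|\mathcal L_i^p(a_\tau*\gamma_I^p)\big\|_1.$$

The smoothed function here does not depend on $i$. Fix the coordinates outside block $p$, apply Lemma A.2 with $b_\tau\equiv1$, and average using Jensen's inequality. This proves (7).

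**Linear sketches.** Write $Av=\sum_pA_pv_p$, and let $B_p$ have at most $k$ orthonormal rows spanning the row space of $A_p$. Again change one block at a time. Since $B_pR_iB_p^\top\succeq-I$, Pinsker's inequality and the formula for Gaussian relative entropy allow $\Delta_{p,i}=C\|B_pR_iB_p^\top\|_{\rm HS}$. Applying (2) to each pair of rows proves (7).

**Conclusion.** There are $nm$ pairs $(p,i)$ with $p\in W_i$, and $mq$ points $p$. By Cauchy–Schwarz and (7),

$$0.3\le\frac1n\sum_i\sum_{p\in W_i}\Delta_{p,i}\le\frac1n\sqrt{nm}\,\sqrt{mq}\;C\kappa k\le\frac{C'm^3k}{\sqrt q}.$$

Hence $k\ge c\sqrt q/m^3\ge cq^{1/4}$.

Finally, take $q=m\,2^{\lfloor c_0s/\lambda\rfloor}$ for a small absolute constant $c_0$. If the constant in $s\ge C\lambda\log\lambda$ is large enough, then $q\ge m^{12}$, the protocol of Section D.1 uses at most $s$ bits, and $k\ge2^{cs/\lambda}$. The dimension is $d=mq^3$, so for fixed $\lambda$ the two costs are $O(\log d)$ and $\Omega(d^{1/6})$. ∎
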